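# Multi-Armed Bandit Problems under Composite Losses: Every Non-Additive Combining Function Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an adversarial multi-armed bandit with composite losses, the loss at each time is a known function $g$ of the last few values collected by the player. Dekel, Ding, Koren, and Peres showed that regret $\tilde O(\sqrt T)$ is achievable when $g$ is linear, and that regret $\tilde\Omega(T^{2/3})$ is unavoidable when $g$ is the minimum or the maximum. They left open which functions are hard. We answer this question for every bounded $g$, every window length, and every number $K$ of arms. If $g$ is a function of one value plus a telescoping term, the minimax regret is bounded or is $\Theta(\sqrt{KT})$. In all other cases it is $\tilde\Theta(K^{1/3}T^{2/3})$. The proof shows that every function of the second kind can be made to reproduce the quadratic penalty for mixing arms that Vakili and Zhao identified in mean-variance bandits.

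## I. Introduction

### A. MAB with Additive Losses

In the adversarial multi-armed bandit (MAB) problem, an adversary assigns a value in $[0,1]$ to each of $K$ arms at each of $T$ times. The player selects one arm at a time, sees its value, and pays that value as a loss. Regret is the expected excess of the player's total loss over that of the best single arm. Its minimax order is $\sqrt{KT}$ [1], [2].

If the player also pays for each change of arm, the order becomes $K^{1/3}T^{2/3}$, up to a logarithmic factor [3]. Problems with regret of order $\sqrt T$ are commonly called *easy*, and those with regret of order $T^{2/3}$ are called *hard*.

### B. MAB with Composite Losses

Dekel, Ding, Koren, and Peres [4] introduced a model in which the loss is $g(x_0,\dots,x_m)$, where $x_0,\dots,x_m$ are the last $m+1$ values collected. The *combining function* $g$ is fixed and known. It does not see which arms produced the values, so a change of arm carries no explicit charge.

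Regret $\tilde O(T^{2/3})$ is achievable for every $g$ [5]. It was shown in [4] that linear functions are easy and that the minimum and the maximum are hard. The characterization of the hard functions was left there as an open problem, and to our knowledge it has remained open.

Our solution starts from the analysis of mean-variance bandits by Vakili and Zhao [6]. Their exact expression for regret charges a pull of a suboptimal arm both for its gap in mean-variance and for the square $\Gamma^2$ of its difference in mean from the best arm. Their lower bound uses two arms whose means are far apart, with variances chosen so that the arms are nearly tied. The gap is then small while the cost of mixing the arms stays constant, and this forces regret of order $T^{2/3}$.

We show that this mechanism is present in every combining function that is not a disguised sum. Call $g$ **additive** if there are functions $h$ and $\chi$ such that
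$$
g(x_0,\dots,x_m)=h(x_m)+\chi(x_0,\dots,x_{m-1})-\chi(x_1,\dots,x_m). \tag{1}
$$
Every function of the form $\sum_j h_j(x_j)$ is additive. We prove that $g$ is hard if and only if it is not additive. No continuity or monotonicity is assumed. The classification, given in Table I, is the same whether the player observes the collected values or only the composite losses.

| Combining function | Earlier results | Minimax regret (this paper) |
|---|---|---|
| Additive, $h$ constant | | $O(1)$ |
| Additive, $h$ not constant | $\tilde O(\sqrt T)$ for linear functions [4] and sums of delayed terms [11] | $\Theta(\sqrt{KT})$ |
| Not additive | $\tilde O(T^{2/3})$ [5]; $\tilde\Omega(T^{2/3})$ for min and max [4] | $\tilde\Theta(K^{1/3}T^{2/3})$ |

*Table I. Classification of combining functions. Constants may depend on $g$.*

Three difficulties arise in passing from the variance to a general $g$. First, mixing arms may lower the loss. Second, the player sees the values and can change arms at the moments when doing so is cheap. Third, the non-additive part may be dominated by a linear part, as in $0.99x_1+0.01x_0x_1$, so that separating the means of two arms simply makes one of them better.

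We deal with all three by giving each arm a hidden random level and correlating the arms through a common random sign. The sign lets the adversary attach a small fee to an arm without changing the predicted distribution of its next value. These fees restore the tie between arms at different levels.

### C. Motivating Applications

Risk is often measured over a moving window. A fund may be judged by its rolling volatility or its worst recent return, and a communication link by whether several consecutive packets are lost. Each of these criteria is a combining function. The classification says which such criteria can be learned at the risk-neutral rate. In particular, the mean-variance over a window of two or more observations is hard for every value of the risk tolerance.

### D. Related Work

The mean-variance of the observed sequence was proposed as a bandit objective by Sani, Lazaric, and Munos [7], and the $T^{2/3}$ lower bound is due to [6]. Cassel, Mannor, and Zeevi [9] treat more general functions of the empirical distribution. These works assume i.i.d. rewards and criteria that ignore the order of the observations. For adversarial rewards and full information, Even-Dar, Kearns, and Wortman [8] ruled out vanishing regret for two risk measures taken over the whole horizon. They obtained it for a localized measure.

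Adversaries with bounded memory were studied in [5], [10]. Lower bounds for that class let the loss depend directly on past actions, and therefore do not decide the status of a given $g$.

The closest work is [4], which proves hardness by creating an implicit switching cost. Its construction perturbs the random walk of [3] in a way tailored to the minimum and the maximum. We also create a switching cost, but for an arbitrary non-additive $g$, and we use [3] only through its final theorem.

Our policy combines the INF update [2], [12] with the random update times introduced for composite anonymous feedback [11]. Our contribution there is the analysis for general $g$. The telescoping transformation in Section II is an instance of potential-based shaping [13].

## II. Problem Formulation and Preliminaries

Fix $K\ge2$, $m\ge1$, and a function $g:[0,1]^{m+1}\to[0,1]$. The total loss of a sequence $z\in[0,1]^T$ is
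$$
C(z)=\sum_{t=1}^T g(z_{t-m},\dots,z_t),\qquad z_t=0\ \text{ for } t\le0 .
$$
Before play begins, the adversary fixes a table $X$ of values $X_i(t)\in[0,1]$. A possibly randomized policy $\pi$, which knows $g$, $K$, and $T$, selects arm $\pi(t)$ at time $t$. Write $X_i=(X_i(t))_{t\le T}$ and $X_\pi=(X_{\pi(t)}(t))_{t\le T}$. The regret and the minimax regret are
$$
R_\pi(T;X)=\mathbb E[C(X_\pi)]-\min_i C(X_i),\qquad R^*(T)=\inf_\pi\sup_X R_\pi(T;X).
$$

Under *value feedback* the player observes $X_{\pi(t)}(t)$. Under *loss feedback* it observes only the composite loss at time $t$. The losses can be computed from the values. We therefore prove lower bounds under value feedback and upper bounds under loss feedback, and each bound then holds in both models.

### A. Notations

We write $x_{i:j}=(x_i,\dots,x_j)$, which is empty if $i>j$, and $0^j$ for a string of $j$ zeros. The point mass at $x$ is $\delta_x$, and $\mathbb I$ is the indicator function. For probability vectors, $\|p-p'\|_{TV}=\frac12\|p-p'\|_1$.

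Let $S(K,N)$ be the minimax regret with unit switching costs:
$$
S(K,N)=\inf\ \sup_{L\in[0,1]^{K\times N}}\Big\{\mathbb E\Big[\sum_{n=1}^N L_{I_n}(n)+\sum_{n=2}^N\mathbb I[I_n\ne I_{n-1}]\Big]-\min_i\sum_{n=1}^N L_i(n)\Big\}.
$$
The infimum is over randomized policies that choose $I_n$ and then observe only $L_{I_n}(n)$.

We use two published lower bounds.

**Fact 1** ([1]). *For $T\ge K$, every policy for the standard adversarial bandit has regret at least $\sqrt{KT}/20$ on some table of losses in $\{0,1\}$.*

**Fact 2** ([3]). *There is an absolute constant $c_0>0$ such that $S(K,N)\ge c_0K^{1/3}N^{2/3}/\log N-1$ for all $N\ge\max\{K,6\}$.*

The term $-1$ allows for the convention of counting the first pull as a switch.

### B. The Reduced Combining Function

Let $\psi$ be the loss incurred over the next $m$ times if only zeros follow:
$$
\psi(x_{1:m})=\sum_{j=1}^m g(x_{j:m},0^j)\in[0,m].
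$$
Define the *reduced function*
$$
\hat g(x_{0:m})=g(x_{0:m})+\psi(x_{1:m})-\psi(x_{0:m-1}), \tag{2}
$$
which satisfies $|\hat g|\le m+1$. Let $d\in\{0,\dots,m\}$ be the smallest integer such that $\hat g$ depends only on its last $d+1$ arguments.

**Lemma 1.**

*(a) For every $z$, $\;C(z)=\sum_{t=1}^T\hat g(z_{t-m:t})+\psi(0^m)-\psi(z_{T-m+1:T})$.*

*(b) For every $x_{0:m-1}$, $\;\hat g(x_{0:m-1},0)=g(0^{m+1})$.*

*(c) The function $g$ is additive if and only if $d=0$. In that case $\hat g(x_{0:m})=h(x_m)$, where $h(x)=g(x,\dots,x)$.*

The proof is in Appendix A. Part (c) gives an explicit test for additivity. We measure the failure of additivity by
$$
\Lambda=\min\Big\{1,\ \sup_{x,x'\in[0,1]^m,\ y\in[0,1]}|\hat g(x,y)-\hat g(x',y)|\Big\},
$$
which is zero exactly when $g$ is additive.

## III. The Cost of Mixing Arms

Throughout this section $g$ is not additive, so $d\ge1$. We write $\hat g$ as a function of its last $d+1$ arguments and assume $T\ge2d$. Our goal is a random table on which regret splits into a gap term and a squared difference of levels.

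### A. Reduction to Consecutive Pairs

By the minimality of $d$, there are a word $w\in[0,1]^{d-1}$ and values $a,a',b$ such that
$$
\hat g(a,w,b)>\hat g(a',w,b).
$$
Let $M=(m+1)^2$ and $N=\lfloor T/d\rfloor$, and define
$$
f(x,y)=\frac1M\Big[\hat g(x,w,y)+\sum_{j=1}^{d-1}\hat g(w_{j:d-1},x,w_{1:j})\Big],\qquad \phi(x)=f(x,b)-f(x,0).
$$
For $u\in[0,1]^N$, let
$$
z(u)=(w,u_1,w,u_2,\dots,w,u_N,0^{T-Nd}).
$$

**Lemma 2.** *We have $|f|\le1$ and $D:=\phi(a)-\phi(a')\in(0,4]$. There is a number $C_0$, independent of $u$, such that*
$$
\Big|C(z(u))-C_0-M\sum_{n=2}^N f(u_{n-1},u_n)\Big|\le M .
$$

The proof is in Appendix B.

We use tables of the form $X_i=z(Y_i)$ with $Y_i\in[0,1]^N$. The arms then differ only at the times $nd$, which we call *stages*. Write $I_n=\pi(nd)$ for the arm played at stage $n$, and $y_n=Y_{I_n}(n)$ for the value collected.

### B. The Random Table

Let $\nu$ be the uniform distribution on the set $\Sigma=\{a,a',b,0\}$, which has at most four elements. Put
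$$
\bar f(x)=\sum_{y\in\Sigma}\nu(y)f(x,y),\qquad \bar\phi=\sum_{x\in\Sigma}\nu(x)\phi(x),
$$
and fix the constants
$$
\alpha=\frac1{32},\qquad \beta=\frac{D}{2^{13}},\qquad \gamma=\frac{D^2}{64},\qquad \kappa=\bar f(b)-\bar f(0)-2\beta\bar\phi\,(\phi(b)-\phi(0)).
$$

Let $L\in[0,1]^{K\times N}$ be any fixed table. For $n=0,\dots,N$, draw a fair sign $\omega_n\in\{-1,1\}$ and, for each arm $i$, a tag $Z_i(n)\sim\nu$. All these variables are independent and hidden from the player. We call $\mu_i(n)=\phi(Z_i(n))$ the *level* of arm $i$.

Given the hidden variables, draw the values $Y_i(n)$, $1\le n\le N$, independently from
$$
P_{i,n}=\tfrac12\delta_{Z_i(n)}+\tfrac12\nu+r_i(n)(\delta_b-\delta_0)+\omega_n s_i(n)(\delta_a-\delta_{a'}), \tag{3}
$$
where
$$
r_i(n)=\alpha\omega_{n-1}-2\beta\mu_i(n-1), \tag{4}
$$
$$
s_i(n)=\frac{\beta}{\alpha D}\Big[\gamma L_i(n)+\mu_i^2(n-1)+2\kappa\mu_i(n-1)\Big]. \tag{5}
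$$

To see that (3) is a probability distribution, note that $|\phi|\le2$, $\beta\le2^{-11}$, $\gamma\le1/4$, and $|\kappa|\le2+16\beta$. The bracket in (5) is thus at most $13$ in absolute value, and both $|r_i(n)|$ and $|s_i(n)|$ are at most $1/16$. Since $\frac12\nu$ gives mass at least $1/8$ to each point of $\Sigma$,
$$
Q_{i,n}:=P_{i,n}-\tfrac12\delta_{Z_i(n)}\ge0. \tag{6}
$$

The terms of (3) have separate roles. The first makes the collected value tend to agree with the tag of its arm. The term in $r_i(n)$ produces the cross term of a square.

The term in $s_i(n)$ averages to zero over $\omega_n$, so it does not affect any prediction of $Y_i(n)$. However, $\omega_n$ appears again in $r_j(n+1)$ for every arm $j$. The resulting correlation charges the fee $\alpha D s_i(n)$ whichever arm is played next. In (5) this fee is used to complete the square and to insert the losses $L$.

### C. The Regret Expression

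Define the mismatch between the collected value and the level of arm $i$ by
$$
\Gamma_i(n)=\phi(y_n)-\mu_i(n).
$$
The next lemma plays the role of Lemma 2 of [6]. Expectations are over both the table and the policy.

**Lemma 3.** *For every $L$, every policy with value feedback, and every arm $i$,*
$$
\mathbb E[C(X_\pi)-C(X_i)]=M\beta\sum_{n=2}^N\mathbb E\Big[\gamma\big(L_{I_n}(n)-L_i(n)\big)+\Gamma_{I_n}^2(n-1)-\Gamma_{I_{n-1}}^2(n-1)\Big]+\zeta ,
$$
*where $|\zeta|\le10M$.*

The proof is in Appendix C. The two squares cancel when the player keeps its arm. When the player changes arms, their difference has positive conditional mean, regardless of what has been observed.

**Lemma 4.** *For every $L$, every policy with value feedback, and $1\le n<N$,*
$$
\mathbb E\big[\Gamma_{I_{n+1}}^2(n)-\Gamma_{I_n}^2(n)\big]\ge\gamma\,\mathbb P[I_{n+1}\ne I_n].
$$

The proof is in Appendix D.

## IV. Minimax Regret

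### A. Lower Bounds

**Theorem 1.** *Under value feedback the following hold.*

*(a) If $g$ is not additive and $T\ge2d$, then*
$$
R^*(T)\ge M\Big(2^{-19}D^3\,S\big(K,\lfloor T/d\rfloor\big)-11\Big).
$$

*(b) If $g$ is additive and $T\ge K$, then*
$$
R^*(T)\ge\frac{\sup h-\inf h}{20}\sqrt{KT}-m .
$$

*Proof.* (a) Given $\pi$, we build a policy $\pi'$ for the $N$-round problem with switching costs. The policy $\pi'$ draws the signs and tags itself and runs $\pi$. Between stages it supplies $\pi$ with the fixed word $w$. At stage $n$ it plays $I_n=\pi(nd)$, observes $L_{I_n}(n)$, draws $y_n$ from $P_{I_n,n}$, and gives $y_n$ to $\pi$.

This is possible because $P_{i,n}$ depends on $L$ only through $L_i(n)$. For every $L$, the arms played by $\pi'$ have the same joint law as $(I_n)$ in Section III.

Fix $L$ and let $i$ minimize $\sum_n L_i(n)$. Let $R'(L)$ be the regret of $\pi'$ on $L$, including switching costs. The worst-case regret of $\pi$ is at least its average over the random table. Lemmas 3 and 4 therefore give
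$$
\sup_X R_\pi(T;X)\ge\mathbb E[C(X_\pi)-C(X_i)]\ge M\beta\gamma\,\big(R'(L)-1\big)-10M,
$$
where the $-1$ accounts for the first stage. Take the supremum over $L$, and use $\sup_L R'(L)\ge S(K,N)$ and $\beta\gamma=2^{-19}D^3\le1$.

(b) By Lemma 1, $R_\pi(T;X)$ differs by at most $m$ from the standard regret for the losses $h(X_i(t))$. This proves the claim when $h$ is constant. Otherwise, restrict the table to two values $x,x'$ with $h(x)<h(x')$. Fact 1 gives the lower bound $(h(x')-h(x))\sqrt{KT}/20-m$. Now take the supremum over $x$ and $x'$. ∎

### B. A Learning Policy

The policy has parameters $\epsilon\in(0,1/(m+1)]$ and $\eta>0$. It draws independent Bernoulli($\epsilon$) variables $B_1,\dots,B_{T+m}$. Time $t$ is an *update time* if $B_t=1$ and $B_{t+1}=\dots=B_{t+m}=0$. This event has probability
$$
q=\epsilon(1-\epsilon)^m\in[\epsilon/e,\ \epsilon].
$$

The policy keeps a distribution $p$ over the arms, initially uniform. It draws an arm $I$ from $p$ and holds it through the next update time. If $c$ is the loss observed at that time, it replaces $p$ by
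$$
p'_j=\big(p_j^{-1/2}+\eta\tilde c_j-\lambda\big)^{-2},\qquad \tilde c_j=\frac{c\,\mathbb I[j=I]}{p_j}, \tag{7}
$$
and draws a new arm. Here $\lambda$ is the unique number in $[0,\min_j(p_j^{-1/2}+\eta\tilde c_j))$ for which $p'$ sums to one.

**Theorem 2.** *Let*
$$
\epsilon=\min\Big\{\frac1{m+1},\ \Big(\frac{K}{\Lambda^2m^2T}\Big)^{1/3}\Big\},\qquad \eta=\frac1{\sqrt{2qT}},
$$
*with $\epsilon=1/(m+1)$ if $\Lambda=0$. Under loss feedback, for every $g$ and every table $X$,*
$$
R_\pi(T;X)\le10\sqrt{(m+1)KT}+11(\Lambda mK)^{1/3}T^{2/3}+2m .
$$

The proof rests on two properties of the update, which are established in Appendix E.

**Lemma 5.** *Let $p$ have positive entries, let $(c_1,\dots,c_K)\in[0,1]^K$, and let $I\sim p$. Let $p'$ be given by (7) with $c=c_I$, and put $W_i(p)=p_i^{-1/2}+\sum_j\sqrt{p_j}$. Then $\|p'-p\|_{TV}\le2\eta$, and for every $i$,*
$$
\sum_j p_jc_j-c_i\le\frac{W_i(p)-\mathbb E[W_i(p')]}{\eta}+\eta\sqrt K .
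$$

The second property bounds the regret at the update times. The first extends this bound to all times and keeps the telescoping terms in (2) from accumulating. Only the non-additive part of $g$ is then charged for a change of arm. Appendix F gives the full proof of Theorem 2.

### C. The Classification

**Theorem 3.** *Let $g:[0,1]^{m+1}\to[0,1]$ be arbitrary, let $K\ge2$, and let $T\ge m\max\{K,6\}$. Under either feedback model the following hold.*

*(i) If $g$ is additive and $h$ is constant, every policy has regret at most $m$.*

*(ii) If $g$ is additive and $h$ is not constant, then*
$$
\frac{\sup h-\inf h}{20}\sqrt{KT}-m\le R^*(T)\le10\sqrt{(m+1)KT}+2m .
$$

*(iii) If $g$ is not additive, there is a constant $c_g>0$, depending only on $g$, such that*
$$
c_g\frac{K^{1/3}T^{2/3}}{\log T}-12(m+1)^2\le R^*(T)\le27(mK)^{1/3}T^{2/3}.
$$

*Proof.* Part (i) follows from Lemma 1(a) and (c). Part (ii) follows from Theorem 1(b) and from Theorem 2 with $\Lambda=0$.

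For (iii), the integer $N=\lfloor T/d\rfloor$ satisfies $N\ge\max\{K,6\}$ and $T/(2m)\le N\le T$. Theorem 1(a) and Fact 2 give the lower bound. The upper bound follows from Theorem 2, since $\Lambda\le1$, $m+1\le2m$, and
$$
2m\le mK\le\sqrt{mKT}\le(mK)^{1/3}T^{2/3}.\qquad ∎
$$

## V. Examples

No term on the right side of (1) involves both $x_0$ and $x_m$. Hence $g$ is hard whenever
$$
g(x,v,y)-g(x,v,y')-g(x',v,y)+g(x',v,y')\ne0 \tag{8}
$$
for some $x,x',y,y'\in[0,1]$ and $v\in[0,1]^{m-1}$.

*Windows of length two.* For $m=1$, the function $g$ is hard unless $g(x_0,x_1)=h_0(x_0)+h_1(x_1)$. Thus $x_0x_1$ is hard, and so is the monotone, nearly linear function $0.99x_1+0.01x_0x_1$.

*Mean-variance over a window.* Let $\bar x$ and $\hat\sigma^2$ be the sample mean and variance of $x_{0:m}$, both normalized by $m+1$. For $\rho\ge0$, take
$$
g=\frac{\hat\sigma^2-\rho\bar x+\rho}{1+\rho}.
$$
With $x=y=1$ and $x'=y'=0$, the expression in (8) equals $-2/((m+1)^2(1+\rho))$. The problem is therefore hard for every $\rho$ and every $m\ge1$.

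*Symmetric functions.* If a symmetric $g$ is additive, the expression in (8) vanishes for every pair of coordinates. Changing the coordinates from zero one at a time then shows that $g=\sum_j h_0(x_j)$ for some $h_0$. Every other symmetric function is hard. This includes the product, the median, and every order statistic, and it recovers the two hard examples of [4].

*An easy function with interactions.* The function $g=x_0x_1+(1-x_1)x_2$ is not a sum of functions of single coordinates. It nevertheless satisfies (1) with $h(x)=x$ and $\chi(x,y)=xy$, so its minimax regret is $\Theta(\sqrt{KT})$. The telescoping term thus cannot be dropped from the characterization.

## VI. Conclusion and Discussion

A combining function gives a hard bandit problem exactly when it is not additive. The only possible regret exponents are $0$, $1/2$, and $2/3$, and observing the values in place of the losses never changes the exponent.

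The result is distinct from that of [6], which concerns i.i.d. rewards and a variance taken over the whole horizon. The two share a mechanism: arms that are tied under the criterion sit at different levels, and mixing them costs the squared difference. Lemma 3 shows that one nonzero mixed difference of the reduced function is enough to produce this cost.

The lower bound uses at most $m+3$ distinct values. None of the proofs uses the order or the topology of $[0,1]$. Theorem 3 therefore also holds for values in an arbitrary set, with any fixed element in the role of $0$.

Two quantitative questions remain. The bounds in the hard case differ by a factor $\log T$, which comes entirely from Fact 2. Any improvement of that fact carries over through Theorem 1(a). We have also not optimized $c_g$, and the sharp dependence of the regret on $m$ and on the size of the non-additive part is not determined here.

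## Appendix A: Proof of Lemma 1

Part (a) follows by summing (2) along $z$.

For (b), the definition of $\psi$ gives
$$
\psi(x_{0:m-1})=\sum_{j=1}^{m}g(x_{j-1:m-1},0^j),\qquad \psi(x_{1:m-1},0)=\sum_{j=2}^{m+1}g(x_{j-1:m-1},0^j).
$$
The second sum minus the first is $g(0^{m+1})-g(x_{0:m-1},0)$. Substituting into (2) proves (b).

For (c), if $d=0$ then (2) is a representation of the form (1) with $\chi=\psi$. Conversely, suppose (1) holds. The sum defining $\psi$ then telescopes to
$$
\psi(x_{1:m})=mh(0)+\chi(x_{1:m})-\chi(0^m).
$$
By (2), $\hat g(x_{0:m})=h(x_m)$, so $d=0$. Setting all arguments equal in (1) gives $h(x)=g(x,\dots,x)$. ∎

## Appendix B: Proof of Lemma 2

The bracket defining $f$ has $d\le m$ terms, each at most $m+1$ in absolute value. Hence $|f|\le1$ and $|D|\le4$. Only the first term depends on $y$, so Lemma 1(b) gives
$$
\phi(x)=\frac{\hat g(x,w,b)-g(0^{m+1})}{M}.
$$
The choice of $a$ and $a'$ then gives $D>0$.

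Now apply Lemma 1(a) to $z(u)$, using windows of length $d+1$. Let $2\le n\le N$. The window ending at time $nd$ is $(u_{n-1},w,u_n)$. For $1\le j<d$, the window ending at time $(n-1)d+j$ is $(w_{j:d-1},u_{n-1},w_{1:j})$. Together these $d$ windows contribute $Mf(u_{n-1},u_n)$.

By Lemma 1(b), the times after $Nd$ contribute $C_0=(T-Nd)\,g(0^{m+1})$. The first $d$ times and the difference of the two $\psi$ terms contribute at most $d(m+1)+m\le M$ in absolute value. ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal F_n$ be generated by the random seed of the policy and by all signs, tags, and values of all arms up to stage $n$. Then $I_n$, $r_j(n)$, and $s_j(n)$ are $\mathcal F_{n-1}$-measurable. Given $\mathcal F_{n-1}$, the sign $\omega_n$ is fair and the tag $Z_{I_n}(n)$ is an independent draw from $\nu$.

Define
$$
H(\omega,z,y)=\bar f(y)+\alpha\omega\phi(y)-2\beta\phi(z)\phi(y)+\beta\phi^2(z),
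$$
and let $H_n=H(\omega_n,Z_{I_n}(n),y_n)$. Then $|H_n|\le1+2\alpha+12\beta\le2$, and
$$
H_n=\bar f(y_n)+\alpha\omega_n\phi(y_n)+\beta\Gamma_{I_n}^2(n)-\beta\phi^2(y_n). \tag{9}
$$

Fix $n\ge2$, and abbreviate $\mu=\mu_{I_n}(n-1)$, $r=r_{I_n}(n)$, and $s=s_{I_n}(n)$.

*The loss of stage $n$.* Averaging (3) over $\omega_n$ and $Z_{I_n}(n)$ shows that, given $\mathcal F_{n-1}$, the value $y_n$ has law $\nu+r(\delta_b-\delta_0)$. Therefore
$$
\mathbb E[f(y_{n-1},y_n)\mid\mathcal F_{n-1}]=\bar f(y_{n-1})+(\alpha\omega_{n-1}-2\beta\mu)\,\phi(y_{n-1}).
$$
We have $-2\mu\,\phi(y_{n-1})=\Gamma_{I_n}^2(n-1)-\phi^2(y_{n-1})-\mu^2$. Together with (9) at stage $n-1$, this gives
$$
\mathbb E[f(y_{n-1},y_n)\mid\mathcal F_{n-1}]=H_{n-1}+\beta\big[\Gamma_{I_n}^2(n-1)-\Gamma_{I_{n-1}}^2(n-1)\big]-\beta\mu^2 . \tag{10}
$$

*The conditional mean of $H_n$.* Let $\omega$ be a fair sign and let $Z\sim\nu$ be independent of it. We integrate $H$ against the parts of (3) separately.

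- The part $\frac12\delta_Z+\frac12\nu$ contributes a constant $\kappa_0$ that depends on neither the history nor the arm.
- The part $r(\delta_b-\delta_0)$ contributes $r\,\mathbb E[H(\omega,Z,b)-H(\omega,Z,0)]=r\kappa$.
- The part $\omega s(\delta_a-\delta_{a'})$ contributes $s\,\mathbb E\big[\omega\big(H(\omega,Z,a)-H(\omega,Z,a')\big)\big]=s\alpha D$. Here only the term $\alpha\omega\phi(y)$ of $H$ survives the average over $\omega$.

When (4) and (5) are substituted, the terms $\pm2\beta\kappa\mu$ cancel, leaving
$$
\mathbb E[H_n\mid\mathcal F_{n-1}]=\kappa_0+\alpha\kappa\omega_{n-1}+\beta\gamma L_{I_n}(n)+\beta\mu^2 . \tag{11}
$$

*Summation.* Add (10) and (11), take expectations using $\mathbb E[\omega_{n-1}]=0$, and sum over $n$:
$$
\begin{aligned}
\mathbb E\sum_{n=2}^N f(y_{n-1},y_n)={}&(N-1)\kappa_0+\mathbb E[H_1-H_N]\\
&+\beta\sum_{n=2}^N\mathbb E\big[\gamma L_{I_n}(n)+\Gamma_{I_n}^2(n-1)-\Gamma_{I_{n-1}}^2(n-1)\big].
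\end{aligned}
$$
This identity also holds for the policy that always plays $i$, and for that policy the squares cancel. Subtract the two identities and multiply by $M$. The terms in $H$ contribute at most $8M$ in absolute value. Applying Lemma 2 to $X_\pi=z(y)$ and $X_i=z(Y_i)$ adds an error of at most $2M$. ∎

## Appendix D: Proof of Lemma 4

Let $\mathcal G_n$ be generated by $\mathcal F_{n-1}$, $\omega_n$, and $y_n$. The arm $I_{n+1}$ is a function of the seed and of $y_1,\dots,y_n$, so it is $\mathcal G_n$-measurable. Define
$$
V(y)=\sum_{z\in\Sigma}\nu(z)\big(\phi(y)-\phi(z)\big)^2 .
$$
Keeping only the terms $z=a$ and $z=a'$ gives
$$
V(y)\ge\tfrac14\big[(\phi(y)-\phi(a))^2+(\phi(y)-\phi(a'))^2\big]\ge D^2/8 .
$$

Given $\mathcal F_{n-1}$ and $\omega_n$, the pairs $(Z_j(n),Y_j(n))$ are independent across arms. For $j\ne I_n$, the tag $Z_j(n)$ therefore still has law $\nu$ given $\mathcal G_n$, and
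$$
\mathbb E[\Gamma_j^2(n)\mid\mathcal G_n]=V(y_n).
$$

For the arm $I_n$, let $Q=Q_{I_n,n}$ be the nonnegative measure in (6). It is determined by $\mathcal F_{n-1}$ and $\omega_n$, and
$$
\mathbb P[Z_{I_n}(n)=z,\ y_n=y\mid\mathcal F_{n-1},\omega_n]=\nu(z)\big(\tfrac12\mathbb I[z=y]+Q(y)\big).
$$
By Bayes' rule, the law of $Z_{I_n}(n)$ given $\mathcal G_n$ is $\theta\delta_{y_n}+(1-\theta)\nu$, where
$$
\theta=\frac{\nu(y_n)/2}{\nu(y_n)/2+Q(y_n)}\ge\frac18 .
$$
The inequality holds because the denominator is a probability. Hence
$$
\mathbb E[\Gamma_{I_n}^2(n)\mid\mathcal G_n]=(1-\theta)V(y_n).
$$

Combining the two cases,
$$
\mathbb E\big[\Gamma_{I_{n+1}}^2(n)-\Gamma_{I_n}^2(n)\mid\mathcal G_n\big]=\theta V(y_n)\,\mathbb I[I_{n+1}\ne I_n]\ge\frac{D^2}{64}\,\mathbb I[I_{n+1}\ne I_n].
$$
Taking expectations completes the proof. ∎

## Appendix E: Proof of Lemma 5

This is the usual analysis of INF [2], [12], included for completeness. Put $A_j=p_j^{-1/2}+\eta\tilde c_j$ and $v_j=\eta\tilde c_j\sqrt{p_j}\ge0$. The sum $\sum_j(A_j-\lambda)^{-2}$ is at most one at $\lambda=0$ and increases to infinity as $\lambda$ approaches $\min_jA_j$. Thus $\lambda$ is well defined.

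Since $\lambda\ge0$, we have $p'_j\ge p_j$ for $j\ne I$. For the remaining coordinate,
$$
p'_I\ge p_I(1+v_I)^{-2}\ge p_I(1-2v_I)\ge p_I-2\eta .
$$
Hence $\|p'-p\|_{TV}\le2\eta$.

Multiplying $(p'_j)^{-1/2}=A_j-\lambda$ by $p'_j$ and summing gives $\lambda=\sum_jp'_jA_j-\sum_j\sqrt{p'_j}$. Therefore
$$
\sum_j\sqrt{p'_j}-\lambda=\sum_j\Big(2\sqrt{p'_j}-A_jp'_j\Big)\le\sum_j\frac1{A_j}=\sum_j\frac{\sqrt{p_j}}{1+v_j}\le\sum_j\sqrt{p_j}\,(1-v_j+v_j^2).
$$
Adding $A_i$ to both sides yields
$$
W_i(p')\le W_i(p)+\eta\tilde c_i-\eta\sum_jp_j\tilde c_j+\eta^2\sum_jp_j^{3/2}\tilde c_j^2 .
$$
Now take expectations and use $\mathbb E[\tilde c_j]=c_j$, $\mathbb E[\tilde c_j^2]\le1/p_j$, and $\sum_j\sqrt{p_j}\le\sqrt K$. ∎

## Appendix F: Proof of Theorem 2

Fix $X$ and an arm $i$, and set $X_j(t)=0$ for $t\le0$. Define
$$
c_t(j)=g\big(X_j(t-m),\dots,X_j(t)\big),\qquad \psi_t(j)=\psi\big(X_j(t-m+1),\dots,X_j(t)\big).
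$$
Let $U_t$ indicate that $t$ is an update time. Let $p^t$ be the distribution in force at time $t$, before any update at that time, with $p^t=p^1$ for $t\le0$. Then $\bar p^{\,t}=\mathbb E[p^t]$ is the law of $\pi(t)$ for $t\ge1$. Lemma 5 and the choice of $\epsilon$ give
$$
\|\bar p^{\,t+1}-\bar p^{\,t}\|_{TV}\le2\eta q,\qquad mq\le1. \tag{12}
$$

*Regret at the update times.* If $U_t=1$, none of the times $t-m,\dots,t-1$ is an update time. The observed loss is then exactly $c_t(\pi(t))$, and $p^t=p^{t-m}$. Condition on all the variables $B_t$, which fixes the update times, and apply Lemma 5 at each of them. Since $W_i>0$ and $W_i(p^1)=2\sqrt K$,
$$
\mathbb E\sum_{t=1}^TU_t\big(\langle p^{t-m},c_t\rangle-c_t(i)\big)\le\frac{2\sqrt K}{\eta}+\eta\sqrt K\,qT .
$$

*Extension to all times.* The vector $p^{t-m}$ is determined by the updates at times up to $t-m-1$. It is thus a function of $B_1,\dots,B_{t-1}$ and of the independent randomness used to draw arms. The indicator $U_t$ is a function of $B_t,\dots,B_{t+m}$, so the two are independent. The left side above therefore equals
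$$
q\sum_{t=1}^T\big(\langle\bar p^{\,t-m},c_t\rangle-c_t(i)\big).
$$
By (12), $\langle\bar p^{\,t}-\bar p^{\,t-m},c_t\rangle\le2\eta$. Hence
$$
\mathbb E\sum_{t=1}^Tc_t(\pi(t))-C(X_i)\le\frac{2\sqrt K}{\eta q}+\eta(\sqrt K+2)T . \tag{13}
$$

*The cost of changing arms.* We claim that
$$
\mathbb E[C(X_\pi)]\le\mathbb E\sum_{t=1}^Tc_t(\pi(t))+\Lambda mqT+2\eta T+2m . \tag{14}
$$
Let $E_t$ be the event that one of $t-m,\dots,t-1$ is an update time, so that $\mathbb P[E_t]\le mq$. Outside $E_t$, the player's window at time $t$ coincides with the window of arm $\pi(t)$. Since $g$ takes values in $[0,1]$, this proves (14) when $\Lambda=1$.

Suppose $\Lambda<1$. The two windows always share their last entry, so their values under $\hat g$ differ by at most $\Lambda\,\mathbb I[E_t]$. Lemma 1(a) and (2) give
$$
\mathbb E[C(X_\pi)]\le m+\Lambda mqT+\sum_{t=1}^T\langle\bar p^{\,t},\,c_t+\psi_t-\psi_{t-1}\rangle .
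$$
Summation by parts, together with (12) and $0\le\psi\le m$, gives
$$
\sum_{t=1}^T\langle\bar p^{\,t},\psi_t-\psi_{t-1}\rangle\le m+\sum_{t=1}^{T-1}\langle\bar p^{\,t}-\bar p^{\,t+1},\psi_t\rangle\le m+2\eta qmT\le m+2\eta T .
$$
This proves (14).

*Choice of parameters.* Combine (13) and (14), and use $\sqrt K+4\le4\sqrt K$, which holds for $K\ge2$. With $\eta=1/\sqrt{2qT}$ and $\epsilon/e\le q\le\epsilon$,
$$
R_\pi(T;X)\le4\sqrt{2KT/q}+\Lambda mqT+2m\le10\sqrt{KT/\epsilon}+\Lambda m\epsilon T+2m .
$$
The stated value of $\epsilon$ satisfies
$$
\sqrt{KT/\epsilon}\le\sqrt{(m+1)KT}+(\Lambda mK)^{1/3}T^{2/3},\qquad \Lambda m\epsilon T\le(\Lambda mK)^{1/3}T^{2/3},
$$
and the theorem follows. ∎
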